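# The handicap exponent of infeasible path following for sufficient LCP is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $P_*(\kappa)$ linear complementarity problem (LCP) of dimension $n$ and a "large enough" infeasible starting point, the iteration bound of the $m$th order method of Potra and Stoer is at least quadratic in $1+\kappa$. We show that the correct exponent is $3/2$. We construct problems of dimension $\kappa^{o(1)}$ on which every method that moves along polynomial arcs of degree $m$ inside a fixed large neighborhood of the infeasible central path needs $\kappa^{3/2-o(1)}/m$ iterations to reduce the residual by a certain constant factor. Conversely, the method of Potra and Stoer reduces the residual by the factor $\exp(L)$, $L\ge1$, in $\mathcal O((1+\kappa)^{3/2}n^{3/2}L)$ iterations if $m\ge\max\{2,\log((1+\kappa)nL)\}$. In a fixed two-sided neighborhood, the path from a centered large starting point can be traced with $\mathcal O((1+\kappa)^{3/2}nL)$ line segments, and neither the exponent of $1+\kappa$ nor that of $n$ can be lowered.

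**Key words.** linear complementarity, sufficient matrix, handicap, infeasible central path, large neighborhood, lower bound

**AMS subject classifications.** 90C51, 90C33, 90C60

## 1. Introduction

The complexity of interior point methods for sufficient LCPs is measured in terms of the dimension $n$, the logarithm $L$ of the required reduction, and the handicap $\kappa$. Kojima, Megiddo, Noma, and Yoshise [7] obtained $\mathcal O((1+\kappa)\sqrt nL)$ iterations from a feasible, well centered point. The handicap can be exponential in the size of the data [2], so its exponent is often the decisive part of such a bound.

When no feasible point is available, one usually starts from a point that dominates a solution and follows the associated infeasible central path. Potra and Sheng [9] proved that $\mathcal O((1+\kappa)^2nL)$ iterations are then enough. Higher order methods following such paths were studied in [11]. Potra and Stoer [10] gave an $m$th order method that acts in the large neighborhood, uses one factorization and $m$ backsolves per iteration, and converges superlinearly. For large $m$ their bound is $\mathcal O((1+\kappa)^{2+1/m}nL)$, up to a logarithmic factor. The exponent 2 also appears in recent work on infeasible methods [14].

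For feasible path following the situation changed in 2026. Ma, Végh, and Vladu [8] showed that $\mathcal O(n^{9/8}\sqrt{1+\kappa})$ Newton steps reduce the gap by a constant factor, and E.-Nagy and Végh [4] showed how to profit from row scalings that lower the handicap. One may therefore ask whether the infeasible central path can also be followed at a cost proportional to $\sqrt{1+\kappa}$, or at least to $1+\kappa$.

The lower bounds of [1, 3] do not answer this question, since they concern feasible paths of linear programs. The closest example for infeasible methods is due to Gu and Roos [5]. It shows, again for linear programming, that a quantity governing the guaranteed step length can be as large as its theoretical estimate. To bound the number of iterations of adaptive methods from below, one needs a path that is difficult over a whole interval of its parameter.

In the present paper we construct such paths. On our problems every piecewise polynomial curve that follows the path in the large neighborhood has total degree at least $\kappa^{3/2-o(1)}$, although $n=\kappa^{o(1)}$ (Corollary 3.7). This holds regardless of how the arcs are computed. For two-sided neighborhoods the lower bound is $\kappa^{3/2}n/(\kappa n)^{o(1)}$, which is sharp up to its last factor (Theorem 3.6 and Proposition 4.1). We then prove that the unmodified algorithm of [10], with $m$ of logarithmic size, attains the exponent $3/2$, at the price of an extra factor $\sqrt n$ (Theorem 4.3). The lower bounds concern the path and not the problem, which can be solved faster with the initialization used in [8].

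The construction has three parts. The first drives some components of $x$ up to order $\kappa n$. The second uses these components to turn the path parameter into a triangular wave with period about $1/(\kappa n)$. The third multiplies the number of oscillations by about $\sqrt\kappa$ through repeated folding, a device that goes back to Klee and Minty [6]. The main work is to show that the second part contributes little to the handicap, and that the contributions of the other two are added rather than multiplied.

Section 2 collects the facts needed from [10]. Section 3 contains the examples and the lower bounds, and section 4 the upper bounds. Section 5 gives brief conclusions.

**Conventions.** Products, quotients, powers, and inequalities of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $z=(x,s)$, $w=(u,v)$, and $\mu=\mu(z)=x^Ts/n$. Constants hidden in $\mathcal O(\cdot)$ may depend on the fixed parameters of a neighborhood or an algorithm, but not on the problem, $m$, or $L$.

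## 2. The sufficient horizontal LCP and its infeasible central path

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal LCP (HLCP) is
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{2.1}$$
Let $\Phi=\{w: Qu+Rv=0\}$. Denote by $\Pi_+$ the sum of the positive products $u_iv_i$, and by $\Pi_-$ the sum of the absolute values of the negative ones. The problem is $P_*(\kappa)$ if
$$\Pi_-\le(1+4\kappa)\Pi_+\quad\text{for all } w\in\Phi. \tag{2.2}$$
It is sufficient exactly when this holds for some $\kappa\ge0$ (see [12] and [10, section 2]). The least such $\kappa$ is its handicap.

Given $z^0>0$, put $\tau_0=\mu(z^0)$ and $\bar b=(b-Qx^0-Rs^0)/\tau_0$. We consider pairs $(z,\tau)$ with
$$Qx+Rs=b-\tau\bar b,\qquad z>0. \tag{2.3}$$
The infeasible central path is given by (2.3) and $xs=\tau e$. For a solvable sufficient problem it exists and is analytic for $0<\tau\le\tau_0$ [10, Theorem 2.2]. We call $z^0$ *large* if $z^0\ge z^*$ for some solution $z^*$ of (2.1). The large neighborhood is $\mathcal D(\beta)=\{z>0: xs\ge\beta\mu(z)e\}$.

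For $z>0$ let $D=\operatorname{diag}(\sqrt{s/x})$ and $\|w\|_z^2=\|Du\|^2+\|D^{-1}v\|^2$. The next two results are Lemmas 3.2 and 3.6 of [10].

**Lemma 2.1.** *If HLCP is $P_*(\kappa)$ and $z>0$, then for every $a\in\mathbb R^n$ there is exactly one $w\in\Phi$ with $su+xv=a$. It satisfies $\|w\|_z\le\sqrt{1+2\kappa}\,\|(xs)^{-1/2}a\|$.*

**Lemma 2.2.** *Let HLCP be $P_*(\kappa)$ and let $z^0$ be large. Suppose that $(z,\tau)$ satisfies (2.3), $0<\tau<\tau_0$, $z\in\mathcal D(\beta)$, and $\gamma\tau\le\mu\le\tau/\gamma$, with $\beta,\gamma>0$ fixed. Then there is $\tilde w$ with $Q\tilde u+R\tilde v=\tau\bar b$ and $\|\tilde w\|_z=\mathcal O((1+\kappa)n\sqrt\mu)$.*

The conclusion also holds at $(z^0,\tau_0)$, with $\tilde w=z^*-z^0$.

We refer to the method of [10, section 3.1] as Algorithm PS. It has parameters $0<\beta_*<\beta_0<1$, $0<\gamma<1$, $0<\nu\le1$, $\vartheta\in\{0,1\}$, and $m\ge1+\vartheta$, and it starts from $z^0\in\mathcal D(\beta_0)$. At an iterate $(z,\tau)$ it considers the path $\hat z(\theta)$ through $z$ defined by
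$$\hat x\hat s=c(\theta):=t\,xs-\sigma\tau\, t(1-t)(xs-\tau e),\qquad Q\hat x+R\hat s=b-t\tau\bar b. \tag{2.4}$$
Here $t=(1-\theta)^{1+\vartheta}$, and the centering parameter satisfies $0\le\sigma\tau\le1$. At iteration $k$ the algorithm follows the Taylor polynomial $z(\theta)=z+\sum_{i=1}^m\theta^iw^i$ of this path up to a step $\theta_k$ and sets $\tau_{k+1}=(1-\theta_k)^{1+\vartheta}\tau_k$. The neighborhood parameter is lowered by
$$\alpha_k=\frac{\nu(\beta_0-\beta_*)}{(\exp(1)+k+1)\log^{1+\nu}(\exp(1)+k+1)}\ge\frac{\nu(\beta_0-\beta_*)}{(k+4)^2}. \tag{2.5}$$
We use two properties of its step rule.

**(P1)** For $0\le\theta\le\theta_k$, the pair $(z(\theta),t\tau)$ satisfies (2.3), $z(\theta)\in\mathcal D(\beta_*)$, and $\gamma t\tau\le\mu(z(\theta))\le t\tau/\gamma$. See [10, (3.11), (3.12), and the proof of Theorem 3.1].

**(P2)** Let $h^i=\sum_{j=i-m}^mu^jv^{i-j}$ and $\gamma_0=\min\{1,\gamma^{\alpha_0}|\log\gamma|\}$. If $\Lambda\ge4/(\alpha_0\gamma_0)$ and $\|h^i\|\le\mu\Lambda^i/i$ for $m<i\le2m$, then
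$$\theta_k\ge\Lambda^{-1}(\gamma_0\alpha_k/11.2)^{1/(m+1)}.$$
See [10, (3.45)–(3.51)].

## 3. Problems with rapidly oscillating infeasible central paths

### 3.1. The construction

Fix integers $d\ge4$ and $1\le J\le3d^2/2$, and put
$$B=8^d,\qquad N=B^d/4^J,\qquad \delta_l=B^{-l},\qquad \delta=\delta_d,$$
$$H=B^{10},\qquad G=B^7/\delta^2,\qquad M=B^{10}/\delta,\qquad \eta=B^{-23},\qquad A=2^JB^2.$$
Then $N$ is a positive integer. Fixed powers of $B$ will be negligible against $B^d$, and we have not tried to optimize them. We define $\Phi$ by linear equations involving three kinds of indices.

**Core indices.** A *block* is a set of indices $i$, each carrying two variables $\xi_i,v_i$, together with homogeneous linear equations and two linear forms $f,r$.

A block of depth 0, called a *leaf*, has one index $i$, no equations, and $f=\xi_i$, $r=v_i$.

A block of depth $l\ge1$ consists of two disjoint blocks of depth $l-1$, with forms $(f_1,r_1)$ and $(f_2,r_2)$, and of $3B$ *new* indices $j0,\,j+,\,j-$ for $1\le j\le B$. With auxiliary variables $y,y_1,\dots,y_B,g$, its additional equations and its forms are
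$$v_{j0}=y-y_j,\qquad v_{j\pm}=\pm r_1-y_j,\qquad \xi_{j0}+\xi_{j+}+\xi_{j-}=0, \tag{3.1}$$
$$f=\sum_j\xi_{j0},\qquad g=\sum_j\xi_{j+},\qquad r=y+2r_1-2r_2, \tag{3.2}$$
$$f_1=f-g/H,\qquad f_2=-f. \tag{3.3}$$

The *core* is one block of depth $d$, whose forms we denote by $\bar f,\bar r$, with the further equation
$$\bar f=G\bar r. \tag{3.4}$$
A solution $(\xi,v)$ of all these equations is a *core vector*. The core has
$$n_0=2^d+3B(2^d-1)\le3B2^d\le B^2/4$$
indices. Eliminating the auxiliary variables from (3.1)–(3.3) leaves $3B+1$ equations. By induction, a block has one equation fewer than it has indices, so the core has $n_0$ equations.

**Bias indices.** To each core index $i$ we attach $N$ indices $ik$, $1\le k\le N$. Let $M_i=B^4M$ if $i$ is of type $j\pm$, and $M_i=M$ otherwise. We impose
$$v_{ik}=u_{ik}-\eta v_i, \tag{3.5}$$
and in the core equations we substitute
$$\xi_i=u_i-M_i\bar u_i,\qquad\text{where } \bar u_i=\frac1N\sum_ku_{ik}. \tag{3.6}$$

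**Folding indices.** These are $[1],\dots,[J]$, with equations
$$u_{[1]}-v_{[1]}=-4A\bar r/\delta,\qquad u_{[j+1]}-v_{[j+1]}=u_{[j]}+v_{[j]}\quad(1\le j<J). \tag{3.7}$$

Altogether there are $n$ indices and $n$ equations in $(u,v)$, where
$$N\le n=n_0(N+1)+J\le2^{d+3}BN\le B^2N. \tag{3.8}$$
We write these equations as $Qu+Rv=0$.

It remains to choose $b$ and $z^0$. In a block of depth $l\ge1$ let $t_j=(2j-1-B)\delta_l$. These numbers are the odd multiples of $\delta_l$ in $[-\delta_{l-1},\delta_{l-1}]$. Define $z^*$ and $s^0$ as follows.

| index | $x_i^*$ | $s_i^*$ | $s_i^0$ |
|---|---|---|---|
| leaf or bias index | $0$ | $0$ | $1$ |
| $j0$ | $0$ | $2$ | $s_i^*$ |
| $j\pm$ at depth $l$ | $0$ | $2+\delta_l\mp t_j$ | $s_i^*$ |
| $[j]$ | $A(1+2^{1-j})$ | $0$ | $1/x_i^*$ |

Put $x^0=1/s^0$ and $b=Qx^*+Rs^*$. Then $z^*$ solves (2.1), $z^0$ is large, $x^0s^0=e$, and $\tau_0=1$. For core indices, $1\le s^0_i\le3$. The equation in (2.3) is equivalent to
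$$w:=z-(1-\tau)z^*-\tau z^0\in\Phi. \tag{3.9}$$
The change of variables $(x,s)\mapsto(x/x^0,s/s^0)$ preserves all products. Hence the lower bounds below also hold for a problem with the customary starting point $x^0=s^0=e$.

### 3.2. Technical results

This subsection concerns core vectors only.

**Lemma 3.1.** *Consider a block of positive depth with $f>0$, and let $\rho>0$. Suppose that either* (i) *$y-|r_1|\ge\rho$, or* (ii) *$r_1\ge\rho$ and $g\ge f$. Then one of its new indices satisfies*
$$\xi_iv_i>0,\qquad |\xi_i|\ge\frac f{3B},\qquad |v_i|\ge\frac\rho{3B}.$$

*Proof.* Take $B$ nodes at heights $y_1,\dots,y_B$ and three terminal nodes at heights $y,r_1,-r_1$. Regard $j0,j+,j-$ as the edges from node $j$ to the three terminals, and $\xi_i$ as the flow along edge $i$. Then $v_i$ is the gain in height along that edge. The net inflows at the terminals are $f,g,-f-g$, and they vanish at all other nodes.

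Let $I=(|r_1|,y)$ in case (i) and $I=(0,r_1)$ in case (ii). For each $\lambda\in I$, the set of nodes higher than $\lambda$ has net inflow at least $f$. So some edge crossing the level $\lambda$ has upward flow $\xi_i\operatorname{sign}(v_i)\ge f/(3B)$. The height ranges of these edges cover $I$, and there are at most $3B$ edges. One of them therefore has $|v_i|\ge\rho/(3B)$. ∎

In the next lemma the factor $3B$ is lost only once, and not once per level.

**Lemma 3.2.** *If $fr>0$ in some block of the core, then the block contains an index with*
$$\xi_iv_i>0,\qquad |\xi_i|\ge|f|/B^2,\qquad |v_i|\ge|r|/B^2.$$

*Proof.* By induction on the depth $l$ we prove this with the denominators $3B\,2^l$ and $3B\,6^l$, respectively. Both are at most $B^2$ because $d\ge4$.

The case $l=0$ is trivial. For $l\ge1$, after changing the sign of the core vector if necessary, we have $f,r>0$. Since
$$r=(y-|r_1|)+(2r_1+|r_1|)-2r_2,$$
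at least one of the numbers $y-|r_1|$, $-r_2$, $r_1$ is at least $r/6$.

In the first case apply Lemma 3.1(i). In the second, apply the induction hypothesis to the second subblock, where $f_2=-f$. In the third, apply Lemma 3.1(ii) if $g\ge f$. If instead $g<f$, then $f_1\ge f/2$ by (3.3), and the induction hypothesis applies to the first subblock. ∎

**Lemma 3.3.** *For a core vector let $P=\max\{0,\max_i\xi_iv_i\}$. Then $fr\le B^4P$ in every block, and $\xi_iv_i\ge-B^{16}P$ for every core index.*

*Proof.* The first assertion follows from Lemma 3.2.

Consider a block of positive depth and a number $X\ge B^4P$ with $fr\ge-X$. We claim that
$$f_1r_1\ge-7X,\qquad f_2r_2\ge-7X,\qquad \xi_iv_i\ge-11HX\ \text{ for all new indices } i. \tag{3.10}$$
Put $a=fr_1$ and $c=fy$, and let $S$ be the sum of $\xi_iv_i$ over the new indices. Equations (3.1)–(3.3) give $S=a+c+2gr_1$ and
$$fr=c+2a+2f_2r_2,\qquad f_1r_1=a+\frac{a+c-S}{2H}. \tag{3.11}$$
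Each of $S$, $f_1r_1$, $f_2r_2$ is at most $X$. Lemma 3.1(i), applied to the vector or its negative, gives
$$c\le|a|+9B^2P\le|a|+X.$$
The first identity in (3.11) gives $c+2a\ge-3X$. Thus $2a+|a|\ge-4X$, so that $a\ge-4X$.

Since $a+c-S\ge-(a+4X)$ and $H\ge2$, the second identity gives
$$X\ge f_1r_1\ge a-\tfrac14(a+4X).$$
It follows that $|a|\le4X$ and $f_1r_1\ge-4X$. Next,
$$2f_2r_2=fr-c-2a\ge-2X-3|a|\ge-14X.$$
Finally,
$$S=a+c+2H(a-f_1r_1)\ge-7X-10HX,$$
and each term of $S$ is at least $S-3BP\ge-11HX$. This proves (3.10).

At depth $d$ we have $\bar f\bar r=G\bar r^2\ge0$. By downward induction, every block of depth $l$ satisfies $fr\ge-7^{d-l}B^4P\ge-B^5P$. This covers the leaves. For all other indices, (3.10) with $X=B^5P$ gives $\xi_iv_i\ge-11B^{15}P$. ∎

### 3.3. The handicap

**Proposition 3.4.** *The problem of subsection 3.1 is $P_*(\kappa)$ with $\kappa=B^{55}4^J$.*

*Proof.* Let $w\in\Phi$, and let $(\xi,v)$ be the corresponding core vector. Put $W_i=M_i/(\eta N)$, so that $1\le W_i\le W:=B^{37}4^J$. By (3.5),
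$$\sum_ku_{ik}v_{ik}=\sum_ku_{ik}^2-\eta N\bar u_iv_i. \tag{3.12}$$
Let $\Pi_-^i$ be the contribution to $\Pi_-$ of the core index $i$ and its bias indices. From (3.6) and (3.12),
$$\xi_iv_i\le u_iv_i+W_i\sum_ku_{ik}v_{ik}\le W\Pi_+-\Pi_-^i.$$
Hence $P\le W\Pi_+$, and Lemma 3.3 gives $\Pi_-^i\le(1+B^{16})W\Pi_+$. Since $n_0\le B^2/4$,
$$\sum_i\Pi_-^i\le\tfrac12B^{55}4^J\,\Pi_+. \tag{3.13}$$

For the folding indices we need a bound on $\bar r$ that does not contain $W$, namely
$$\bar r^2/\delta^2\le4B^{18}\Pi_+. \tag{3.14}$$
Let $\bar r\ne0$. By (3.4) and Lemma 3.2, after replacing $w$ by $-w$ if necessary, some core index satisfies
$$u_i-M_i\bar u_i\ge G|\bar r|/B^2,\qquad v_i\ge|\bar r|/B^2.$$
If $u_i\ge G|\bar r|/(2B^2)$, then $\Pi_+\ge u_iv_i\ge\bar r^2/\delta^2$. Otherwise
$$-\bar u_i\ge\frac{G|\bar r|}{2B^2M_i}\ge\frac{|\bar r|}{2B^9\delta}.$$
In that case $\bar u_iv_i<0$, and (3.12) gives $\Pi_+\ge\sum_ku_{ik}^2\ge\bar u_i^2$. Thus (3.14) holds in both cases.

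By (3.7), the sum of the folding products telescopes:
$$\sum_ju_{[j]}v_{[j]}=\tfrac14(u_{[J]}+v_{[J]})^2-4A^2\bar r^2/\delta^2\ge-16B^{22}4^J\,\Pi_+.$$
So these indices contribute at most $(1+16B^{22}4^J)\Pi_+$ to $\Pi_-$. Adding (3.13) gives $\Pi_-\le B^{55}4^J\Pi_+$. ∎

### 3.4. Lower bounds

For a problem with $\tau_0=1$ we consider the two-sided neighborhood
$$\mathcal N(\beta,p)=\{(z,\tau):\ (2.3)\text{ holds and }\beta\tau e\le xs\le pe\}.$$
Its upper bound is not required to shrink with $\tau$, which only strengthens the lower bounds. Through (3.9), $\bar r$ is an affine function of $(z,\tau)$. We first show that it is close to a triangular wave.

**Lemma 3.5.** *Let $16/B\le\beta\le1$, $(z,\tau)\in\mathcal N(\beta,B^2/4)$, and $\beta/16\le\tau\le\beta/8$. Then*
$$|\bar r-\operatorname{dist}(\tau,2\delta\mathbb Z)|\le\delta/4.$$

*Proof.* Let $w$ be given by (3.9). For a core index we have
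$$x_i=\xi_i+q_i,\qquad s_i=v_i+o_i,\qquad q_i:=M_i\bar u_i+\tau x_i^0,$$
where $o_i=\tau$ for a leaf and $o_i=s_i^*$ otherwise. In particular, $-3\le v_i\le s_i$.

*Step 1.* We show that
$$M_i/B\le q_i\le2BM_i. \tag{3.15}$$
By (3.5), $s_{ik}=x_{ik}-\eta v_i\le x_{ik}+3\eta$. Therefore $(x_{ik}+3\eta)^2\ge\beta\tau\ge8\tau^2$. Since $\tau\ge1/B$,
$$u_{ik}=x_{ik}-\tau\ge(\sqrt8-1)\tau-3\eta\ge1/B.$$
This gives the lower bound in (3.15).

Since $\min\{x_{ik},s_{ik}\}\le B/2$, we also have $x_{ik}\le B/2+\eta\max\{v_i,0\}$. So the upper bound holds whenever $v_i\le1/\eta$. It remains to check this condition.

If $v_i<0$, then $\xi_iv_i\le q_i|v_i|\le6B^5M$. If $v_i\ge0$, then
$$\xi_iv_i\le x_is_i-q_iv_i\le B^2-(M/B)v_i.$$
Thus $P\le6B^5M$. For $v_i\ge0$, Lemma 3.3 now gives $(M/B)v_i\le B^2+6B^{21}M$. Hence $v_i\le B^{23}=1/\eta$.

*Step 2.* We construct a core vector $(\xi',v')$ such that
$$x':=\xi'+q\ge0,\qquad s':=v'+o\ge0,\qquad x's'=0,\qquad \bar r'=\operatorname{dist}(\tau,2\delta\mathbb Z). \tag{3.16}$$
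We define $v'$ from the leaves upward. At a leaf take $v_i'=-\tau$, so that $s_i'=0$. In a block of depth $l$, suppose that $r_1'=r_2'=\rho$ with $|\rho|\le\delta_{l-1}$. Put
$$y_j'=2+\delta_l-|\rho-t_j|,\qquad y'=\max_jy_j'-2.$$
Then $s'_{j0}=y'+2-y_j'\ge0$, with equality for some $j=j_*$. Also
$$s'_{j\pm}=|\rho-t_j|\pm(\rho-t_j)\ge0,$$
with equality for at least one sign. Moreover $r'=y'=\operatorname{dist}(\rho,2\delta_l\mathbb Z)$. Since $2\delta_{l-1}\mathbb Z\subset2\delta_l\mathbb Z$, induction gives $r'=\operatorname{dist}(\tau,2\delta_l\mathbb Z)$ at every depth $l\ge1$.

We define $\xi'$ from depth $d$ downward, starting with $\bar f'=G\bar r'\in[0,M/B^3]$. Suppose that a block of depth $l\ge1$ has been assigned a value $f'$ with
$$|f'|\le(d-l+1)M/B^3\le M/B^2. \tag{3.17}$$
Set $\xi'_{j0}=-q_{j0}$ for $j\ne j_*$, and determine $\xi'_{j_*0}$ from $\sum_j\xi'_{j0}=f'$. By (3.15), $x'_{j_*0}=f'+\sum_jq_{j0}>0$, and $|\xi'_{j0}|\le3B^2M$ for all $j$.

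For each $j$, name the two indices $j\pm$ as $i_1,i_2$ so that $s'_{i_1}=0$. Put
$$\xi'_{i_2}=-q_{i_2},\qquad \xi'_{i_1}=q_{i_2}-\xi'_{j0}\ge B^3M-3B^2M>0.$$
Then (3.1) holds, and $x',s'$ are nonnegative and complementary at all new indices. Furthermore $|\xi'_{j\pm}|\le3B^5M$, so
$$|g'|/H\le3M/B^4\le M/B^3.$$
The values $f_1',f_2'$ prescribed by (3.3) therefore satisfy (3.17) at depth $l-1$. At a leaf, $x_i'=f'+q_i>0$. This proves (3.16).

*Step 3.* The difference $(\xi-\xi',v-v')$ is a core vector, and its products satisfy
$$(x_i-x_i')(s_i-s_i')\le x_is_i\le B^2.$$
By (3.4) and Lemma 3.3, $G(\bar r-\bar r')^2\le B^6$. Hence $|\bar r-\bar r'|\le\delta/\sqrt B\le\delta/4$. ∎

A *piecewise polynomial curve* is a continuous curve in $(z,\tau)$-space made of finitely many polynomially parametrized arcs. Its *total degree* is the sum of the degrees of these arcs. We do not require $\tau$ to be monotone along the curve.

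**Theorem 3.6.** *Consider the problem and the large starting point of subsection 3.1, with $\kappa=B^{55}4^J$, and let $16/B\le\beta\le1$. Every piecewise polynomial curve in $\mathcal N(\beta,B^2/4)$ that starts at $(z^0,1)$ and reaches $\tau\le\beta/16$ has total degree at least*
$$\frac{\kappa^{3/2}n}{B^{87}}\ \ge\ \frac{\kappa^{3/2}n}{(\kappa n)^{87/d}}.$$

*Proof.* Define affine functions of $(z,\tau)$ by
$$\varphi_1=2A-4A\bar r/\delta,\qquad \varphi_{j+1}=x_{[j]}+s_{[j]}-\tau s^0_{[j]}-2^{-j}A\quad(1\le j\le J).$$
By (3.7), (3.9), and the choice of $x^*_{[j]}$,
$$\varphi_j=x_{[j]}-s_{[j]}+\tau s^0_{[j]}\qquad(1\le j\le J).$$
On the curve, $x_{[j]}+s_{[j]}-|x_{[j]}-s_{[j]}|=2\min\{x_{[j]},s_{[j]}\}\le B$. We may stop the curve when it first reaches $\tau=\beta/16$. Then $\tau>0$ throughout, and we may also discard the part before the last point with $\tau=1$. Thus $0<\tau s^0_{[j]}\le1$, and
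$$\bigl|\varphi_{j+1}-(|\varphi_j|-2^{-j}A)\bigr|\le B+2\le2B. \tag{3.18}$$

Consider the exact recursion $\psi_{j+1}=|\psi_j|-2^{-j}A$ with $\psi_1=A-2^{1-J}kA$ for an integer $0\le k\le2^J$. If $\psi_j=2^{1-j}A-2^{1-J}k_jA$, then $\psi_{j+1}$ has the same form with
$$k_{j+1}=\min\{k_j,\,2^{J+1-j}-k_j\},$$
which has the parity of $k_j$. Hence $\psi_{J+1}=(-1)^k2^{-J}A=(-1)^kB^2$. The absolute value is 1-Lipschitz and $2BJ<B^2$. So (3.18) shows that $\varphi_{J+1}$ has the sign $(-1)^k$ wherever $\varphi_1=A-2^{1-J}kA$.

The interval $[\beta/16,\beta/8]$ contains at least $B^{d-1}$ consecutive multiples of $\delta$. Mark the first point of the curve at which $\tau$ equals each of them. By Lemma 3.5, $\varphi_1\ge A$ at the even multiples and $\varphi_1\le-A$ at the odd ones. Between two consecutive marks $\varphi_1$ therefore crosses $[-A,A]$, and $\varphi_{J+1}$ changes sign at least $2^J$ times. In total there are at least
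$$(B^{d-1}-1)2^J\ge B^{d-2}2^J=8^JN/B^2$$
sign changes.

Assign to each sign change the first zero of $\varphi_{J+1}$ after the point with the earlier sign. These zeros are distinct, and each lies on an arc on which $\varphi_{J+1}$ is a nonzero polynomial. Their number is thus at most the total degree.

Finally, (3.8) gives $\kappa^{3/2}n\le B^{85}8^JN$ and $\kappa n\ge4^JN=B^d$. ∎

Taking $N=1$ makes the dimension so small that the large neighborhood is covered.

**Corollary 3.7.** *There is a sequence of solvable $P_*(\kappa)$ problems with $\kappa\to\infty$, with $n=\exp(\mathcal O(\sqrt{\log\kappa}))$, and with large starting point $x^0=s^0=e$, that has the following property. Fix $\beta,\gamma\in(0,1)$. For all sufficiently large $\kappa$, every piecewise polynomial curve that starts at $(z^0,1)$, satisfies (2.3) and*
$$z\in\mathcal D(\beta),\qquad \gamma\tau\le\mu(z)\le1/\gamma,$$
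*and reaches $\tau\le\beta\gamma/16$ has total degree at least $\kappa^{3/2}\exp(-\mathcal O(\sqrt{\log\kappa}))$.*

*In particular, Algorithm PS of any order $m$ needs at least $\kappa^{3/2-o(1)}/m$ iterations to reach $\tau\le\beta_*\gamma/16$ on these problems.*

*Proof.* Take $d$ even and $J=3d^2/2$. Then $N=1$, $\kappa=B^{d+55}$, and $\log B=\mathcal O(\sqrt{\log\kappa})$. By (3.8), $n\le2^{d+3}B$.

Along the curve, $\beta\gamma\tau e\le xs\le(n/\gamma)e$. For large $d$ we have $n/\gamma\le B^2/4$ and $\beta\gamma\ge16/B$, so Theorem 3.6 applies. The last assertion follows from (P1), since each iteration contributes one arc of degree at most $m$. ∎

## 4. Matching upper bounds

### 4.1. Polygonal approximation

The estimates of [10] already show that Theorem 3.6 is sharp for curves.

**Proposition 4.1.** *Let HLCP be $P_*(\kappa)$, let $z^0$ be large with $x^0s^0=e$, and fix $0<\beta<1<p$. For $L\ge1$ there is a polygon in $\mathcal N(\beta,p)$ from $(z^0,1)$ to $\tau=\exp(-L)$ with $\mathcal O((1+\kappa)^{3/2}nL)$ segments. No bound $\mathcal O((1+\kappa)^an^cL)$ of this kind holds with $a<3/2$ or with $c<1$.*

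*Proof.* On the infeasible central path, $w=\tau\,dz/d\tau$ satisfies $su+xv=\tau e$ and $Qu+Rv=-\tau\bar b$. Take $\tilde w$ from Lemma 2.2 and apply Lemma 2.1 to $w+\tilde w\in\Phi$. This gives
$$\|w\|_z=\mathcal O((1+\kappa)^{3/2}n\sqrt\tau).$$
Since $\|w\|_z^2=\tau(\|u/x\|^2+\|v/s\|^2)$, every $\log x_i$ and $\log s_i$ is a Lipschitz function of $\log\tau$ with constant $\mathcal O((1+\kappa)^{3/2}n)$.

We can therefore choose the stated number of points on the path so that, between neighbors, each of $x_i,s_i,\tau$ changes by a factor of at most $\min\{p,1/\beta\}^{1/3}$. On the chords, $\beta\tau e\le xs\le p\tau e$.

For the last assertion let $d\to\infty$ through even values in Theorem 3.6. The choice $J=3d^2/2$ gives $n=\kappa^{o(1)}$ and excludes $a<3/2$. The choice $J=1$ gives $\kappa=n^{o(1)}$ and excludes $c<1$. ∎

### 4.2. Polynomial complexity of Algorithm PS

In [10], each further Taylor coefficient costs an additional factor $\sqrt{1+\kappa}$ beyond the speed of the path. We avoid this loss by bounding the inverse of the Newton matrix on a complex neighborhood whose size does not depend on $\kappa$. A similar loss is removed for Newton's method in [8], by a different argument. Our interpolation between the vertices of a box is familiar from the mapping theorem of Zadeh and Desoer [13].

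**Lemma 4.2.** *Let $(Q,R)$ satisfy (2.2), and let $E$ be a complex diagonal matrix with $\sum_i|E_{ii}-1|\le1/8$. For every $a\in\mathbb C^n$, the system $Eu+v=a$, $Qu+Rv=0$ has a unique solution, and $\|u\|\le4\sqrt{1+2\kappa}\,\|a\|$.*

*Proof.* The system reduces to $(RE-Q)u=Ra$. Put
$$\Delta(E)=\det(RE-Q),\qquad \Gamma(E)=\operatorname{adj}(RE-Q)R.$$
Both are affine in each $E_{ii}$ separately.

Let $V$ range over the $2^n$ diagonal matrices with entries $V_{ii}=1\pm\frac12$. By Lemma 2.1, $\Delta$ does not vanish on the connected set of positive diagonal matrices, so all $\Delta(V)$ have the same sign. The same lemma gives $\|\Gamma(V)\|\le2\sqrt{1+2\kappa}\,|\Delta(V)|$.

Interpolating in each variable, we obtain
$$\Delta(E)=2^{-n}\sum_V\lambda_V\Delta(V),\qquad \Gamma(E)=2^{-n}\sum_V\lambda_V\Gamma(V),$$
where $\lambda_V=\prod_i(1\pm2(E_{ii}-1))$, with the signs of $V$. We have $|\lambda_V-1|\le\exp(1/4)-1<1/3$. With $T=2^{-n}\sum_V|\Delta(V)|$, it follows that
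$$|\Delta(E)|\ge\tfrac23T,\qquad \|\Gamma(E)\|\le\tfrac83\sqrt{1+2\kappa}\,T.$$
Since $u=\Gamma(E)a/\Delta(E)$, the result follows. ∎

**Theorem 4.3.** *Let HLCP be $P_*(\kappa)$ and solvable, and let $z^0\in\mathcal D(\beta_0)$ be feasible ($\chi=0$) or large ($\chi=1$). For $m\ge2$ and $L\ge1$, Algorithm PS reaches $\tau_k\le\tau_0\exp(-L)$ in*
$$\mathcal O\Bigl(\bigl((1+\kappa)^{\chi+1/2}\,n^{1+\chi/2}L\bigr)^{\frac{m+1}{m-1}}\Bigr)$$
*iterations. If also $m\ge\log((1+\kappa)nL)$, this is $\mathcal O((1+\kappa)^{\chi+1/2}n^{1+\chi/2}L)$.*

*Proof.* Fix an iterate $(z,\tau)$. Let $\rho=\sqrt{\beta_*\mu/n}/24$, and consider the complex ball
$$\mathcal U=\{\hat z\in\mathbb C^{2n}:\|\hat z-z\|_z\le\rho\}.$$
Since $xs\ge\beta_*\mu e$, every $\hat z\in\mathcal U$ satisfies
$$\|\hat x/x-e\|_1+\|\hat s/s-e\|_1\le\sqrt2/24\le1/16.$$
Hence $E=\operatorname{diag}((\hat s/s)/(\hat x/x))$ satisfies the hypothesis of Lemma 4.2. The equation $\hat su+\hat xv=a$ is equivalent to
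$$E\,Du+D^{-1}v=(x/\hat x)(xs)^{-1/2}a.$$
Apply Lemma 4.2 to the pair $(QD^{-1},RD)$, which also satisfies (2.2). It follows that the Newton matrix at $\hat z$ is nonsingular, and that
$$\hat su+\hat xv=a,\quad Qu+Rv=0\quad\Longrightarrow\quad\|w\|_z=\mathcal O(\sqrt{1+\kappa})\,\|(xs)^{-1/2}a\|. \tag{4.1}$$

Differentiating (2.4) gives a holomorphic differential equation $d\hat z/d\theta=w$, where
$$\hat su+\hat xv=c'(\theta),\qquad Qu+Rv=-t'(\theta)\tau\bar b.$$
For complex $|\theta|\le1$ we have $|t'|\le4$ and, by (P1), $\|(xs)^{-1/2}c'(\theta)\|=\mathcal O(\sqrt{n\mu})$. Take $\tilde w=0$ if $\chi=0$, and take $\tilde w$ from Lemma 2.2 if $\chi=1$. Applying (4.1) to $w+t'\tilde w$ yields
$$\|w\|_z\le C(1+\kappa)^{\chi+1/2}n^{(1+\chi)/2}\sqrt\mu\qquad(\hat z\in\mathcal U,\ |\theta|\le1),$$
where $C\ge1$ depends only on the parameters of the algorithm.

Let $\omega$ be $\rho$ divided by the right-hand side. Then $\omega<1$, and $\omega$ is the same at all iterations. By the existence theorem for holomorphic differential equations, the solution with $\hat z(0)=z$ is holomorphic for $|\theta|<\omega$ and stays in $\mathcal U$. It satisfies (2.4), so its Taylor coefficients are the vectors $w^i$.

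Cauchy's estimate gives $\|w^i\|_z\le\rho\,\omega^{-i}$. Since $\|u^jv^{i-j}\|\le\|w^j\|_z\|w^{i-j}\|_z$, we obtain
$$\|h^i\|\le i\rho^2\omega^{-i}\le\mu(2/\omega)^i/i.$$
Thus (P2) applies at every iteration with
$$\Lambda=\max\{2/\omega,\ 4/(\alpha_0\gamma_0)\}=\mathcal O((1+\kappa)^{\chi+1/2}n^{1+\chi/2}).$$

By (2.5) there is a constant $c_0>0$ such that $\theta_k\ge c_0\Lambda^{-1}K^{-2/(m+1)}$ whenever $K\ge3$ and $k<K$. Consequently
$$\log(\tau_0/\tau_K)\ge\sum_{k<K}\theta_k\ge c_0\Lambda^{-1}K^{\frac{m-1}{m+1}},$$
which proves the first bound. If $m\ge\max\{2,\log((1+\kappa)nL)\}$, then $(\Lambda L)^{2/(m-1)}=\mathcal O(1)$, which proves the second. ∎

By (P1), the residual is proportional to $\tau_k$ and $\mu(z^k)\le\tau_k/\gamma$. So the theorem controls both feasibility and optimality.

## 5. Conclusions

For large starting points and orders $m$ of logarithmic size, the exponent of $1+\kappa$ in the complexity bound of Potra and Stoer can be lowered from 2 to $3/2$. It cannot be lowered further, whatever power of $n$ is allowed. The obstruction applies to every method that traces the infeasible central path by polynomial arcs of degree $\kappa^{o(1)}$ inside a fixed large neighborhood. From feasible points the same algorithm has exponent at most $1/2$, so an infeasible start raises the worst-case exponent by at least one.

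In two-sided neighborhoods, both exponents in the bound $\mathcal O((1+\kappa)^{3/2}nL)$ on the number of segments are optimal. For Algorithm PS itself we have not determined the best power of $n$. The bound of Theorem 4.3 for large starting points improves on that of [10] when $1+\kappa$ is large compared with $n$. Our lower bounds are asymptotic and concern a constant reduction of the residual, so they do not address the factor $L$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[3] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

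[4] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[5] G. Gu and C. Roos, *Counterexample to a conjecture on an infeasible interior-point method*, SIAM J. Optim., 20 (2010), pp. 1862–1867.

[6] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer-Verlag, 1991.

[8] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[9] F. A. Potra and R. Sheng, *Predictor-corrector algorithms for solving $P_*$-matrix LCP from arbitrary positive starting points*, Math. Program., 76 (1997), pp. 223–244.

[10] F. A. Potra and J. Stoer, *On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP*, SIAM J. Optim., 20 (2009), pp. 1333–1363.

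[11] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 832–862.

[12] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.

[13] L. A. Zadeh and C. A. Desoer, *Linear System Theory: The State Space Approach*, McGraw-Hill, New York, 1963.

[14] *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, preprint, arXiv:2612.43763.
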